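\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\eps{\varepsilon}
\def\dd{\,\mathrm{d}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bw{\mathbf{w}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Per}{Per}

\begin{document}

\title{The Exact Bandwidth Threshold for Large Data Limits of Laplace Learning in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
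Laplace learning extends labels to an unlabeled dataset by minimizing a Dirichlet energy on a graph. For Gaussian data in a Hilbert space, Zhong, Korolev and Thorpe found the pointwise limit of the normalized energy when first the sample size $n$ tends to infinity and then the bandwidth $\eps$ tends to zero. We determine the asymptotics along every sequence $\eps_n\to0$. Almost surely the graph energy behaves like $\Phi(z_n)$ times the continuum energy, where $\Phi$ is the normal distribution function and $z_n$ is explicit in $n$, $\eps_n$ and the covariance. In particular, consistency holds if and only if $z_n\to+\infty$. We allow every exponent $1<p<\infty$ and data with a density with respect to a Gaussian measure, and we replace the earlier summability hypothesis by an optimal one. For subexponentially decaying covariance eigenvalues we prove $\Gamma$-convergence with the same factor, together with compactness and convergence of minimizers when $z_n\to+\infty$. For arbitrary eigenvalues the variational results hold down to the leading order of the threshold.
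\end{abstract}

\section{Introduction}

In semi-supervised learning one has many feature vectors $x_1,\dots,x_n$ and labels for only some of them. Laplace learning~\cite{ZGL} fills in the missing labels by joining the feature vectors with weights $W_{ij}$, which decay at a length scale $\eps$, and minimizing $\sum_{i,j}W_{ij}|u(x_i)-u(x_j)|^p$ among functions that fit the known labels. For samples from a measure on $\R^d$ the rescaled energy converges to a weighted Sobolev seminorm, both pointwise~\cite{ElAlaoui,NSZ} and in the sense of $\Gamma$-convergence~\cite{GTS,ST}. The variational theory also says how fast $\eps$ may decrease with $n$.

When the feature vectors are curves or images, it is natural to draw them from a measure $\mu$ on an infinite-dimensional Hilbert space. Zhong, Korolev and Thorpe~\cite{ZKT} proposed to use in this setting the case $p=2$ of the normalized energy
\begin{equation}\label{eq:energy}
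\cE_{\eps,n}(u)=\frac1{n\eps^p}\sum_{i=1}^n\frac{\sum_{j=1}^nW_{ij}|u(x_i)-u(x_j)|^p}{\sum_{j=1}^nW_{ij}},\qquad W_{ij}=e^{-\|x_i-x_j\|^2/\eps^2}.
\end{equation}
Their main theorem is that $\lim_{\eps\to0}\lim_{n\to\infty}\cE_{\eps,n}(u)=\frac12\int|\nabla u|^2\dd\mu$ for Gaussian $\mu$, a fixed $C^2$ function $u$, and sufficiently summable covariance eigenvalues. An iterated limit does not say which bandwidths suit a given sample size, and a pointwise limit does not control minimizers. They leave open $\Gamma$-convergence, non-Gaussian data, and well-posedness with finitely many labels.

Several other lines of work are related. Nonlocal approximations of the Gaussian perimeter in finite dimensions are studied in~\cite{CCLP,DL}, and a phase field approximation in Wiener space in~\cite{GN}. These results involve no sampling. Laplace learning on finite-dimensional submanifolds of Wasserstein space is treated in~\cite{ORST}. In functional regression, admissible bandwidths are known to be governed by small ball probabilities~\cite{FV}, and kernel density estimators have phase transitions when $\log n$ is proportional to the dimension~\cite{BM}. Two effects that matter below have been observed in high finite dimension: the diagonal weights $W_{ii}$ can dominate the degrees~\cite{EW}, and edges tend to end at a few atypical points, called hubs~\cite{RNI}.

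Our aim is to describe the joint limit of~\eqref{eq:energy}. We define explicit functions $\Psi$ and $\sigma$ of the bandwidth and show that
\[
\cE_{\eps_n,n}(u)=\Phi\Big(\frac{\log n-\Psi(\eps_n)}{\sigma(\eps_n)}\Big)\,\cE(u)+o(1)
\]
for every $\eps_n\to0$, where $\cE$ is the continuum energy. We then prove the corresponding $\Gamma$-convergence and compactness statements, and deduce that finitely many labels are forgotten in the limit for every $p<\infty$. For the Brownian bridge in $L^2(0,1)$, which the theorem of~\cite{ZKT} with unweighted norms excludes, the critical bandwidth is $3/(2\sqrt2\log n)$. We are not aware of an earlier joint or variational limit for~\eqref{eq:energy} in infinite dimensions.

The finite-dimensional proofs use a transport map from $\mu$ to the sample that moves points by much less than $\eps$. We use no such map. The lower bound comes instead from testing the energy against a flow on the graph that has, in expectation, no net inflow at the hubs.

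Section~\ref{sec:setting} states the assumptions and results. Section~\ref{sec:back} collects facts on Gaussian measures and proves the concentration estimates. The pointwise results are proved in Section~\ref{sec:point} and the variational ones in Section~\ref{sec:var}. Section~\ref{sec:concl} lists what remains open.

\section{Setting and Main Results}\label{sec:setting}

We first describe the feature space and the data.

\begin{assumption}\label{a:X}
$X$ is an infinite-dimensional separable Hilbert space and $\gamma$ is a centered Gaussian measure on $X$. Its covariance has an orthonormal eigenbasis $\{e_k\}$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.
\end{assumption}

The weights depend only on differences, so a nonzero mean can be removed by a translation.

\begin{assumption}\label{a:mu}
The points $x_1,x_2,\dots$ are i.i.d.\ with law $\mu=\rho\gamma$, where $\rho$ is continuous on $X$ and $0<\inf\rho\le\sup\rho<\infty$.
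\end{assumption}

Let $\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. As in~\cite{ZKT}, $X^\alpha$ is the Hilbert space with norm $\|x\|_\alpha^2=\sum_k\lambda_k^\alpha\langle x,e_k\rangle^2$.

\begin{assumption}\label{a:W}
We have $1<p<\infty$ and $W(x,y)=\exp(-\|x-y\|_\alpha^2/\eps^2)$, where $a_k:=\lambda_k^{1+\alpha}$ satisfies $\sum_ka_k<\infty$.
\end{assumption}

Without the last condition all distances between sample points are infinite. It forces $\alpha>-1$. For a function $F$ of two variables we write $F_{ij}=F(x_i,x_j)$. With $S_i=\sum_{j=1}^nW_{ij}$, which includes $W_{ii}=1$, and $P_{ij}=W_{ij}/S_i$, the energy is
\[
\cE_{\eps,n}(u)=\frac1{n\eps^p}\sum_{i,j=1}^nP_{ij}|u(x_i)-u(x_j)|^p .
\]

The coordinates $\xi_k=\lambda_k^{-1/2}\langle x,e_k\rangle$ are independent standard Gaussians under $\gamma$. We set $\nabla_k=a_k^{-1/2}\partial_{\xi_k}$. Thus $\nabla u=(\nabla_ku)_k$ is the gradient for the norm $\|\cdot\|_\alpha$, and $|\nabla u|$ denotes its $\ell^2$ norm. The continuum energy is
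\[
\cE(u)=c_p\int_X|\nabla u|^p\dd\mu,\qquad c_p=\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi},
\]
for $u$ in the Sobolev space $W^{1,p}$ of Section~\ref{sec:spaces}, and $\cE=+\infty$ on the rest of $L^p(\mu)$. If $u$ is Fr\'echet differentiable on $X^\beta$, then $|\nabla u|=\|D_{X^\beta}u\|_{2\beta-\alpha}$. Since $c_2=\frac12$, for $p=2$ this is the limit found in~\cite{ZKT}.

To state the threshold, put
\begin{gather*}
r_k=\frac{2a_k}{\eps^2+2a_k},\qquad s_k=1-r_k,\\
\Psi(\eps)=\frac12\sum_k\Big(\log\frac1{s_k}+r_k\Big),\qquad\sigma(\eps)^2=\frac12\sum_kr_k^2,\qquad z_n=\frac{\log n-\Psi(\eps_n)}{\sigma(\eps_n)} .
\end{gather*}
Let $\Phi$ be the standard normal distribution function, extended to $[-\infty,+\infty]$. Let $C^{1,\kappa}(X^\beta)$ be the class of Fr\'echet differentiable functions on $X^\beta$ with globally $\kappa$-H\"older derivative.

\begin{theorem}[Pointwise Limit]\label{thm:point}
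Let Assumptions~\ref{a:X}--\ref{a:W} hold. Let $\beta\in\R$, $\kappa\in(0,1]$ and $b_k=\lambda_k^{1+\beta}$, and suppose that
\begin{equation}\label{eq:B}
B(\eps):=\sum_kb_ks_k=o\big(\eps^{2/(1+\kappa)}\big)\qquad\text{as }\eps\to0 .
\end{equation}
If $u\in C^{1,\kappa}(X^\beta)$ and $\cE(u)<\infty$, then for every sequence $\eps_n\to0$,
\[
\cE_{\eps_n,n}(u)-\Phi(z_n)\,\cE(u)\to0
\]
in mean. The convergence is also almost sure if $|\nabla u|\in L^q(\gamma)$ for all $q<\infty$, which is automatic when $\beta\ge\alpha$. In particular, for nonconstant $u$ we have $\cE_{\eps_n,n}(u)\to\cE(u)$ if and only if $z_n\to+\infty$.
\end{theorem}

The theorem follows from Proposition~\ref{prop:lln} and Lemma~\ref{lem:taylor}.

\begin{remark}
The class $C^2(X^\beta)$ of~\cite{ZKT} is contained in $C^{1,1}(X^\beta)$. Their hypothesis $\sum_k\lambda_k^{\beta+\frac12-\frac\alpha2}<\infty$ implies~\eqref{eq:B} with $\kappa=1$, by dominated convergence and $s_k/\eps\le(8a_k)^{-1/2}$. For $\alpha=\beta=0$ and $\kappa=1$, condition~\eqref{eq:B} is equivalent to $k^2\lambda_k\to0$, whereas~\cite{ZKT} requires $\sum_k\sqrt{\lambda_k}<\infty$. The next result shows that for $\kappa=1$ and $\beta\ge\alpha$ the condition cannot be weakened.
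\end{remark}

\begin{proposition}\label{prop:sharp}
Let Assumptions~\ref{a:X}--\ref{a:W} hold, let $\beta\ge\alpha$ and let $u(x)=\|x\|_\beta^2$. If $B(\eps)$ is not $o(\eps)$, there is a sequence $\eps_n\to0$ with $z_n\to+\infty$ along which $\cE_{\eps_n,n}(u)$ does not converge in probability to $\cE(u)$. For the Brownian bridge $\lambda_k=(\pi k)^{-2}$, with $\alpha=\beta=0$, $\rho=1$ and $p=2$, we have $\cE(u)=\frac13$, but the limit is $\frac13+\frac1{32}$ whenever $\eps_n\to0$ and $z_n\to+\infty$.
\end{proposition}

The variational results do not need~\eqref{eq:B}. They use the following assumption.

\begin{assumption}\label{a:eps}
We have $\eps_n\to0$ and $z_n\to z\in[-\infty,+\infty]$. If $z>-\infty$, then at least one of the following holds:
\[
\text{(i)}\quad\lambda_k^{1/k}\to1;\qquad\qquad\text{(ii)}\quad\liminf_{n\to\infty}\frac{\log n}{\Psi(\eps_n)}>1 .
\]
\end{assumption}

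Functions $u_n$ on $\{x_1,\dots,x_n\}$ are compared with $u\in L^p(\mu)$ in the $TL^p$ metric of~\cite{GTS}, recalled in Section~\ref{sec:spaces}. We use the convention $0\cdot\infty=0$.

\begin{theorem}[Variational Limit]\label{thm:gamma}
Let Assumptions~\ref{a:X}--\ref{a:eps} hold. Then, with probability one:
\begin{enumerate}
\item[(a)] whenever $u_n\to u$ in $TL^p$, we have $\liminf_n\cE_{\eps_n,n}(u_n)\ge\Phi(z)\cE(u)$;
\item[(b)] every $u\in L^p(\mu)$ is the $TL^p$ limit of some $u_n$ with $\limsup_n\cE_{\eps_n,n}(u_n)\le\Phi(z)\cE(u)$;
\item[(c)] if $z=+\infty$, every sequence or subsequence along which $\|u_n\|_\infty+\cE_{\eps_n,n}(u_n)$ is bounded is relatively compact in $TL^p$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimizers]\label{cor:min}
Let Assumptions~\ref{a:X}--\ref{a:eps} hold with $z=+\infty$.
\begin{enumerate}
\item[(a)] Let $\nu>0$, let $O$ be a Borel set with $\mu(O)>0$ and let $\ell:O\to\R$ be bounded and Borel. Almost surely the minimizers of $\cE_{\eps_n,n}(u)+\nu\int_O|u-\ell|^p\dd\mu_n$ converge in $TL^p$ to the unique minimizer of $\cE(u)+\nu\int_O|u-\ell|^p\dd\mu$.
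\item[(b)] Fix $y_1,\dots,y_L\in\R$ and let $u_n$ minimize $\cE_{\eps_n,n}$ subject to $u(x_i)=y_i$ for $i\le L$. Almost surely $\cE_{\eps_n,n}(u_n)\to0$, the sequence $u_n$ is relatively compact in $TL^p$, and all its limit points are constant.
\end{enumerate}
\end{corollary}

\begin{remark}
We have $2\sigma^2\le\Psi$ and $\Psi(\eps)\to\infty$. So (ii) gives $z=+\infty$, and $\limsup\log n/\Psi(\eps_n)<1$ gives $z=-\infty$. For every covariance, therefore, the $\Gamma$-limit is $\cE$ in the first case and $0$ in the second. If $a_k\sim Ak^{-b}$ with $b>1$, then (i) holds, and comparison with an integral gives
\[
\Psi(\eps)\sim\frac{(b+1)\pi}{2b\sin(\pi/b)}\Big(\frac{2A}{\eps^2}\Big)^{1/b}.
\]
The transition then takes place at
\[
\eps_n\sim\sqrt{2A}\,\Big(\frac{(b+1)\pi}{2b\sin(\pi/b)\,\log n}\Big)^{b/2}.
\]
For such spectra compactness fails when $z<+\infty$; see Remark~\ref{rem:noncompact}.
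\end{remark}

\section{Background Material}\label{sec:back}

Assumptions~\ref{a:X}--\ref{a:W} are in force from now on. Whenever $n$ varies, $\eps=\eps_n\to0$ and $\cE_n=\cE_{\eps_n,n}$. Constants $c,C>0$ do not depend on $n$ or $\eps$, and $p'=p/(p-1)$.

\subsection{Function Spaces}\label{sec:spaces}

Let $\cC$ be the space of smooth functions of finitely many $\xi_k$ that are bounded together with all their derivatives. For a field $V=(V_1,\dots,V_d,0,\dots)$ with entries in $\cC$, put
\[
\nabla^*V=\sum_{k\le d}a_k^{-1/2}(\xi_kV_k-\partial_{\xi_k}V_k).
\]
We say that $u\in L^p(\gamma)$ is in $W^{1,p}$ if there is $\nabla u\in L^p(\gamma;\ell^2)$ with $\int u\,\nabla^*V\dd\gamma=\int\langle\nabla u,V\rangle\dd\gamma$ for all such $V$. For $u\in C^{1,\kappa}(X^\beta)$ with $\sum b_k<\infty$, integration by parts shows that this is the classical gradient. By weak compactness in $L^p(\gamma;\ell^2)$, the functional $\cE$ is lower semicontinuous on $L^p(\mu)$.

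The space $\cC$ is dense in $W^{1,p}$, by the usual argument~\cite[Chapter~5]{Bogachev}. The conditional expectation $u_d$ of $u$ given $\xi_1,\dots,\xi_d$ has as its weak derivatives the conditional expectations of $\nabla_ku$, $k\le d$. Hence $u_d\to u$ in $W^{1,p}$ by martingale convergence, and $u_d$ can be cut off and mollified in $\R^d$. This also shows that $\nabla u=0$ only for constant $u$. We fix a countable set $\cC_0\subset\cC$ that is dense in $W^{1,p}$, and hence in $L^p(\mu)$.

The $TL^p$ distance between $u_n\in L^p(\mu_n)$ and $u\in L^p(\mu)$ is
\[
\inf_\Pi\Big(\int\|x-y\|_0^p+|u_n(x)-u(y)|^p\dd\Pi(x,y)\Big)^{1/p},
\]
where $\Pi$ ranges over the couplings of $\mu_n$ and $\mu$. Almost surely $\mu_n\to\mu$ in the $p$-Wasserstein distance, and we work on this event. Functions in $\cC$ are Lipschitz and dense in $L^p(\mu)$. The triangle inequality in $L^p(\Pi)$ therefore gives
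\begin{equation}\label{eq:TL}
u_n\to u\text{ in }TL^p\iff\|u_n-f\|_{L^p(\mu_n)}\to\|u-f\|_{L^p(\mu)}\text{ for every }f\in\cC .
\end{equation}

\subsection{Gaussian Computations}

Write $\Lambda=\frac12\sum_k\log(1/s_k)$ and $N=\sum_kr_k$, so that $\Psi=\Lambda+N/2$ and $2\sigma^2\le N\le\Psi$. Since there are infinitely many coordinates, $\sigma\to\infty$ and $\Psi/\log(1/\eps)\to\infty$ as $\eps\to0$. We often use the identity $a_ks_k=\eps^2r_k/2$.

Let $D(x)=\int W(x,y)\dd\gamma(y)$ and $K(x,y)=W(x,y)/D(x)$. Completing the square in each coordinate, as in the conjugacy lemma of~\cite{ZKT}, gives
\begin{equation}\label{eq:D}
D(x)=\exp\Big(-\Lambda-\frac12\sum_kr_k\xi_k^2\Big),
\end{equation}
and shows that under $K(x,y)\dd\gamma(y)$ the coordinates of $y$ are independent with laws $\cN(r_k\xi_k,s_k)$. We realize these measures for all $\eps$ on one probability space. Let $\xi$ and $g$ be independent standard Gaussian sequences, let $\bx$ have coordinates $\xi_k$, and let $\by$ have coordinates
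\[
\zeta_k=r_k\xi_k+\sqrt{s_k}\,g_k .
\]
Then $(\bx,\by)$ has law $K(x,y)\dd\gamma(x)\dd\gamma(y)$. The variance of $\zeta_k$ is $r_k^2+s_k=1-r_ks_k\in[\frac34,1]$. So the neighbor $\by$ of a typical point is biased towards the origin, and this is what produces hubs.

Put $D_\mu(x)=\int W(x,y)\dd\mu(y)$ and $\rho_\eps=D_\mu/D$, so that $\rho_\eps(\bx)=\E[\rho(\by)\mid\bx]$. Since $\E\|\by-\bx\|_0^2\le2\sum_k\lambda_ks_k\to0$ and $\rho$ is bounded and continuous,
\begin{equation}\label{eq:rho}
\rho(\by)\to\rho(\bx)\quad\text{and}\quad\rho_\eps(\bx)\to\rho(\bx)\quad\text{in probability},\qquad\inf\rho\le\rho_\eps\le\sup\rho .
\end{equation}

The points whose degree is not dominated by the self-loop are essentially those in
\[
A_n=\{x:nD(x)\ge1\}.
\]

\begin{lemma}\label{lem:clt}
Let $Y=\frac1{2\sigma}\sum_kr_k(\xi_k^2-1)$, so that $\log(nD)=\sigma(z_n-Y)$ and $A_n=\{Y\le z_n\}$. For every $f\in L^1(\gamma)$,
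\[
\sup_{t\in\R}\Big|\int_{\{Y\le t\}}f\dd\gamma-\Phi(t)\int f\dd\gamma\Big|\to0\qquad\text{as }\eps\to0.
\]
Moreover $|\log(nD)|\to\infty$ in $\gamma$-probability.
\end{lemma}

\begin{proof}
The variable $Y$ is centered with variance one, and $\sigma^{-4}\sum_kr_k^4\le2\sigma^{-2}\to0$. By Lyapunov's theorem it is asymptotically standard normal, and the distribution functions converge uniformly. Deleting the first $d$ terms changes $Y$ by $o(1)$ in probability and makes it independent of $\xi_1,\dots,\xi_d$. This proves the first claim for $f\in\cC$, and the general case follows by density. Finally, for fixed $R$, $\gamma(|Y-z_n|\le R/\sigma)\le CR/\sigma+o(1)\to0$.
\end{proof}

\subsection{Technical Preliminary Results}

All our almost sure statements come from one concentration lemma. Let
\[
Q(x,y)=\frac{W(x,y)}{1+nD(x)},\qquad\iota_l=\frac1n\Big(1+\sum_{i\ne l}(Q_{il}+Q_{li}+P_{il})\Big),
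\]
and note that $K(x,y)\le2nQ(x,y)$ for $x\in A_n$. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-t})$ for every $t$. We call a sequence of statistics $H_n=H_n(x_1,\dots,x_n)$ \emph{stable} if $|H_n|\le Cn^C$ and the following holds with overwhelming probability. For each $l\le n$, replacing $x_l$ by an independent copy changes $H_n$ by at most $Cn^{1/8}(\iota_l+\iota_l')$, where a prime refers to the modified sample.

\begin{lemma}\label{lem:stable}
With overwhelming probability, $S_i\le C(1+nD(x_i))\log^2n$ for all $i\le n$. If $H_n$ is stable, then $H_n-\E H_n\to0$ almost surely and in mean.
\end{lemma}

\begin{proof}
Let $\omega(y)=\frac1n+\int Q(x,y)\dd\gamma(x)$. We have $Q\le\min\{W,K/n\}$, and $\int W(x,y)\dd\gamma(x)\le e^{-\Lambda}$ by~\eqref{eq:D}. The function $\int K(x,\cdot)\dd\gamma(x)$ is the density of the law of $\by$ with respect to $\gamma$. Since the variance of $\zeta_k$ lies in $[s_k,1]$, this density is at most $\prod_ks_k^{-1/2}=e^\Lambda$ almost everywhere. Hence
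\begin{equation}\label{eq:omega}
\frac1n\le\omega\le\frac1n+\min\Big\{e^{-\Lambda},\frac{e^\Lambda}n\Big\}\le\frac2{\sqrt n},\qquad\int\omega\dd\mu\le\frac Cn .
\end{equation}

By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with mean $M$ lies in $[M/2-\log^2n,\,2M+\log^2n]$ with overwhelming probability, uniformly in $M$. We apply this conditionally on $x_l$, use $S_l\ge1$, and take a union bound. With overwhelming probability, for all $l$,
\[
\frac{c}{\log^2n}\le\frac{S_l}{1+nD(x_l)}=\sum_iQ_{li}\le C\log^2n,\qquad\sum_{i\ne l}Q_{il}\le Cn\,\omega(x_l)\log^2n .
\]
This proves the first claim. It also gives $P_{il}\le CQ_{il}\log^2n$, and so $\iota_l\le C\omega(x_l)\log^4n$.

Let $H_n^{(l)}$ be the statistic with $x_l$ replaced. The martingale differences of $H_n$ are $\Delta_l=\E[H_n-H_n^{(l)}\mid x_1,\dots,x_l]$. By stability and~\eqref{eq:omega}, $|\Delta_l|\le Cn^{1/6}\omega(x_l)+\Delta_l^*$, where $\Delta_l^*$ comes from the exceptional event and is $O(n^{-2})$ in every $L^q$. Burkholder's inequality gives, for $q\ge2$,
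\[
\|H_n-\E H_n\|_q\le C_q\Big\|\sum_l\Delta_l^2\Big\|_{q/2}^{1/2}\le C_qn^{\frac16-\frac14}\Big\|\sum_l\omega(x_l)\Big\|_{q/2}^{1/2}+\frac{C_q}n\le C_qn^{-1/12}.
\]
The last step holds because $\sum_l\omega(x_l)$ is a sum of independent $[0,2]$-valued variables with bounded mean. Now take $q=24$ and apply the Borel--Cantelli lemma.
\end{proof}

As a first application we control the degrees on $A_n$.

\begin{lemma}\label{lem:degree}
Let $\tau_i=\one_{A_n}(x_i)\,S_i/\big(nD(x_i)\rho(x_i)\big)$. For every $q\ge1$, almost surely
\[
\frac1n\sum_{i=1}^n|\tau_i-\one_{A_n}(x_i)|^q\to0 .
\]
\end{lemma}

\begin{proof}
Given $x_i=x\in A_n$, the variable $S_i-1$ is a sum of independent $[0,1]$-valued variables with mean $(n-1)D(x)\rho_\eps(x)$. So the conditional moments of $\tau_i$ are bounded uniformly in $n$ and $x$, and
\[
\E[(\tau_i-1)^2\mid x_i=x]\le\frac C{nD(x)}+C|\rho_\eps(x)-\rho(x)|^2 .
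\]
By Lemma~\ref{lem:clt} and~\eqref{eq:rho}, the mean of the statistic tends to zero. With overwhelming probability all $\tau_i$ are at most $C\log^2n$, and replacing $x_l$ changes $\tau_i$, $i\ne l$, by at most $C(Q_{il}+Q_{il}')$. The statistic is therefore stable.
\end{proof}

The next lemma is the only place where conditions (i) and (ii) of Assumption~\ref{a:eps} are used. Even inside the critical window, empirical averages of $K$ have an error much smaller than $\eps$. Here and below, $\varsigma_j$ are independent uniform random signs, independent of the data.

\begin{lemma}\label{lem:sample}
Let Assumption~\ref{a:eps} hold with $z>-\infty$. Then $1/\eps_n=n^{o(1)}$. Let $x_0,\dots,x_l$ be i.i.d.\ with law $\mu$. Uniformly over $l\ge n/4$ and measurable $F$ with $|F|\le K$,
\[
\E\Big|\frac1l\sum_{j=1}^lF(x_0,x_j)-\int F(x_0,y)\dd\mu(y)\Big|+\E\Big|\frac1l\sum_{j=1}^l\varsigma_jF(x_0,x_j)\Big|=o(\eps_n).
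\]
The same holds when $x_0$ is the second argument of $F$ and the average is over the first.
\end{lemma}

\begin{proof}
We have $\log n\ge\Psi-C\sqrt\Psi$ and $\Psi/\log(1/\eps)\to\infty$, which gives the first claim.

Next, $K(\bx,\by)=\prod_ks_k^{-1/2}e^{(\zeta_k^2-g_k^2)/2}$. A Gaussian integral in the two variables $(\xi_k,g_k)$ gives
\[
\E\,e^{(\zeta_k^2-g_k^2)/4}=\Big(1+\frac{r_ks_k}2-\frac{r_k^2}4\Big)^{-1/2}\le\Big(1-\frac{r_k}4\Big)^{-1/2}\le e^{r_k/6}.
\]
By Fatou's lemma, $\iint K^{3/2}\dd\gamma\dd\gamma=\E K(\bx,\by)^{1/2}\le e^{\Lambda/2+N/6}$. The von Bahr--Esseen inequality~\cite{vBE} states that $\E|\sum_jU_j|^{3/2}\le2\sum_j\E|U_j|^{3/2}$ for independent centered $U_j$. Applied conditionally on $x_0$, it bounds each of the expectations in the lemma by
\[
C\big(n^{-1/2}e^{\Lambda/2+N/6}\big)^{2/3}=C\exp\Big(-\frac13\Big(\log n-\Psi+\frac N6\Big)\Big).
\]
It remains to see that $(\log n-\Psi+N/6)/\log(1/\eps)\to\infty$. In case (ii) the numerator is at least $c\Psi$. In case (i) it is at least $N/6-C\sqrt N$. Moreover, for each $\theta>0$ we have $a_k\ge e^{-\theta k}$ for large $k$, so that
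\[
N\ge\tfrac12\#\{k:2a_k\ge\eps^2\}\ge\theta^{-1}\log(1/\eps)-C_\theta .\qedhere
\]
\end{proof}

\section{Pointwise Asymptotics of the Discrete Functionals}\label{sec:point}

We first prove a law of large numbers that holds for every bandwidth sequence. We then identify the limit of the difference quotients.

\subsection{Large Data Limits}

For a function $F$ of two variables, let $\cM_n(F)=\frac1n\sum_{i\ne j}P_{ij}F(x_i,x_j)$.

\begin{proposition}\label{prop:lln}
Let $\eps_n\to0$, and let $F_n$ be measurable functions such that $F_n(\bx,\by)$ converges in $L^1$ to a random variable $F_\infty$. Then
\[
\cM_n(F_n)-\Phi(z_n)\,\E[\rho(\bx)F_\infty]\to0
\]
in mean. If $F_n(\bx,\by)$ is bounded in every $L^q$, $q<\infty$, the convergence is also almost sure.
\end{proposition}

\begin{proof}
Let $\phi_n(x_1,x_2)=(n-1)D_\mu(x_1)\,\E[S_1^{-1}\mid x_1,x_2]$. For any $F$ with $F(\bx,\by)\in L^1$,
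\begin{equation}\label{eq:mean}
\E\cM_n(F)=(n-1)\E[P_{12}F_{12}]=\E\Big[\phi_n(\bx,\by)\frac{\rho(\bx)\rho(\by)}{\rho_\eps(\bx)}F(\bx,\by)\Big].
\end{equation}
Put $S=\sum_{j\ge3}W_{1j}$. Since $0<W_{12}\le1$, conditional independence and exchangeability give
\[
\frac{\phi_n}{n-1}\le D_\mu(x_1)\,\E\Big[\frac1{1+S}\Bigm|x_1\Big]=\E\Big[\frac{W_{12}}{1+S}\Bigm|x_1\Big]\le\E\Big[\frac{W_{12}}{W_{12}+S}\Bigm|x_1\Big]=\frac1{n-1}.
\]
Together with $S_1\ge1$ and Jensen's inequality, this shows that
\[
\frac{(n-1)D_\mu(x_1)}{2+nD_\mu(x_1)}\le\phi_n(x_1,x_2)\le\min\{1,nD_\mu(x_1)\}.
\]
As $|\log(nD)|\to\infty$ in probability, $\phi_n(\bx,\by)-\one_{A_n}(\bx)\to0$ in probability. We now use~\eqref{eq:rho}, and then Lemma~\ref{lem:clt} with $f(\bx)=\rho(\bx)\E[F_\infty\mid\bx]$, to obtain
\[
\E\cM_n(F_n)=\E[\one_{A_n}(\bx)\rho(\bx)F_\infty]+o(1)=\Phi(z_n)\E[\rho(\bx)F_\infty]+o(1).
\]

It remains to bound the fluctuations. Let $\bar F_n=F_n\one_{\{|F_n|\le n^{1/8}\}}$. Each row sum $\sum_{j\ne i}P_{ij}\bar F_n(x_i,x_j)$ is a weighted average of numbers of modulus at most $n^{1/8}$, with the value $0$ at $j=i$. Deleting a point $x_l$, $l\ne i$, changes it by at most $2n^{1/8}P_{il}$. Hence $\cM_n(\bar F_n)$ is stable, and Lemma~\ref{lem:stable} applies to it. By~\eqref{eq:mean} and $\phi_n\le1$,
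\[
\E|\cM_n(F_n-\bar F_n)|\le C\,\E|(F_n-\bar F_n)(\bx,\by)| .
\]
This tends to zero by uniform integrability, and it is summable in $n$ under the moment hypothesis.
\end{proof}

\subsection{Localization Limits}

For $u$ with $|\nabla u|<\infty$ almost everywhere, let
\[
G_u=\frac1{\sqrt2}\sum_k\nabla_ku(\bx)\,g_k .
\]
Given $\bx$, this is a centered Gaussian with variance $\frac12|\nabla u(\bx)|^2$. Thus $\E[\rho(\bx)|G_u|^p]=\cE(u)$.

\begin{lemma}\label{lem:taylor}
Assume~\eqref{eq:B}. Let $u\in C^{1,\kappa}(X^\beta)$ with $|\nabla u|\in L^q(\gamma)$, where $1\le q<\infty$. Then $(u(\by)-u(\bx))/\eps\to G_u$ in $L^q$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Finiteness of $B(\eps)$ implies $\sum b_k<\infty$, so $\bx,\by\in X^\beta$ almost surely. We expand $u$ around a point that is independent of the increment $h=\by-\bx$.

The coordinates $h_k=\sqrt{s_k}g_k-s_k\xi_k$ have variance $s_k(1+s_k)$ and covariance $-s_k$ with $\xi_k$. Let $h'$ be a copy of $h$ independent of $(\xi,g)$, and let $\bw$ have coordinates
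\[
\xi_k+\frac{h_k-h_k'}{1+s_k}.
\]
The $k$th coordinate has variance one and is uncorrelated with $h_k$. So $\bw$ has law $\gamma$ and is independent of $h$.

Put $R=\|h\|_\beta+\|h'\|_\beta$. Minkowski's inequality, applied to $\|h\|_\beta^2=\sum b_kh_k^2$, gives $\|R\|_{L^t}\le C_tB(\eps)^{1/2}$ for every $t<\infty$. The segment from $\bx$ to $\by$ lies within distance $2R$ of $\bw$ in $X^\beta$. Therefore
\[
\Big|u(\by)-u(\bx)-\sum_k\sqrt{a_k}\,\nabla_ku(\bw)h_k\Big|\le CR^{1+\kappa},
\]
and by~\eqref{eq:B} the right side is $o(\eps)$ in $L^q$.

Given $\bw$, the tail $\eps^{-1}\sum_{k>d}\sqrt{a_k}\nabla_ku(\bw)h_k$ is a centered Gaussian with variance
\[
\sum_{k>d}\frac{1-s_k^2}2|\nabla_ku(\bw)|^2\le\frac12\sum_{k>d}|\nabla_ku(\bw)|^2 .
\]
Its $L^q$ norm thus tends to zero as $d\to\infty$, uniformly in $\eps$. The same is true of the tail of $G_u$. For fixed $k$ we have $\sqrt{a_k}h_k/\eps\to g_k/\sqrt2$ and $|\nabla_ku(\bw)-\nabla_ku(\bx)|\le C_kR^\kappa\to0$ in every $L^t$. The lemma follows.
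\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Apply Proposition~\ref{prop:lln} to $F_n(x,y)=|u(y)-u(x)|^p/\eps_n^p$. By Lemma~\ref{lem:taylor} its hypotheses hold with $F_\infty=|G_u|^p$. If $\beta\ge\alpha$, then $|\nabla u(x)|\le C\|D_{X^\beta}u(x)\|_\beta\le C(1+\|x\|_\beta)$, which has all moments.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We have $(u(\by)-u(\bx))/\eps=\sum_kb_k(\zeta_k^2-\xi_k^2)/\eps$. The terms are independent, with means $-b_kr_ks_k/\eps$. Their variances are at most $Cb_k^2s_k/\eps^2\le Cb_k^2/a_k$, which is summable because $\beta\ge\alpha$. Each term converges in $L^2$ to the corresponding term of $G_u$. Hence
\[
\frac{u(\by)-u(\bx)}\eps+\theta(\eps)\to G_u,\qquad\text{where }\theta(\eps):=\frac1\eps\sum_kb_kr_ks_k=\frac12B'(\eps).
\]
The convergence holds in $L^2$, and so in every $L^q$, since these variables are Gaussian polynomials of degree two.

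Suppose that $z_n\to+\infty$ and $\theta(\eps_n)\to\theta_0\in(0,\infty]$. If $\theta_0<\infty$, Proposition~\ref{prop:lln} gives $\cE_n(u)\to\E[\rho(\bx)|G_u-\theta_0|^p]$. This exceeds $\cE(u)$ by strict convexity, because $G_u$ is symmetric given $\bx$. If $\theta_0=\infty$, the same proposition gives $\cE_n(u)/\theta(\eps_n)^p\to1$. Now $B(0+)=0$, so if $B$ is not $o(\eps)$ then $\theta$ has a limit in $(0,\infty]$ along some null sequence. Running through that sequence slowly enough makes $z_n\to+\infty$.

For the Brownian bridge, $\cE(u)=2\sum_k\lambda_k=\frac13$ and
\[
\theta(\eps)=\frac\eps2\sum_k\Big(1+\frac{\pi^2\eps^2k^2}2\Big)^{-2}\to\frac12\int_0^\infty\Big(1+\frac{\pi^2t^2}2\Big)^{-2}\dd t=\frac{\sqrt2}8 .
\]
The limit is therefore $\cE(u)+\theta_0^2=\frac13+\frac1{32}$.
\end{proof}

\section{Variational Asymptotics of the Discrete Functionals}\label{sec:var}

Assumption~\ref{a:eps} is in force throughout this section.

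\subsection{The Limsup and Liminf Inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}(b)]
For $\beta=2\alpha+1\ge\alpha$ we have $b_k=a_k^2$ and $B(\eps)\le C\eps^2$. So Theorem~\ref{thm:point} applies to every $f\in\cC$, and almost surely $\cE_n(f)\to\Phi(z)\cE(f)$ for all $f\in\cC_0$. The restrictions of $f$ to the sample converge to $f$ in $TL^p$. The claim follows by a diagonal argument, using the density of $\cC_0$ in $W^{1,p}$ if $z>-\infty$ and in $L^p(\mu)$ if $z=-\infty$.
\end{proof}

For the lower bound we use the duality between energies and flows, as in Thomson's principle~\cite{LP}. Convergence in $TL^p$ does not determine the values of $u_n$ at the hubs, so the flow is designed to make these values drop out.

\begin{proof}[Proof of Theorem~\ref{thm:gamma}(a)]
We may assume that $z>-\infty$ and that $E_*:=\liminf\cE_n(u_n)$ is finite. Truncation preserves $TL^p$ convergence and does not increase $\cE_n$, and $\cE$ is lower semicontinuous. So we may also assume $\sup_n\|u_n\|_\infty<\infty$. None of the null sets below depends on $u_n$.

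\smallskip\noindent\emph{Step 1: the flow.}
Fix $d$ and a function $\psi\in C_c^\infty(\R^d\times\R^d)$ that is odd in its second argument. When $\psi$ is applied to sequences, it acts on their first $d$ entries. Define the field $V=V_\psi$ by
\[
V_k(\xi)=\tfrac1{\sqrt2}\,\E_g[g_k\psi(\xi,g)],\qquad k\le d .
\]
For points $x,y$ with coordinates $\xi,\zeta$, set $g_k=(\zeta_k-r_k\xi_k)/\sqrt{s_k}$ and $\tilde g_k=r_kg_k-\sqrt{s_k}\xi_k$. Then
\[
\zeta_k^2+\tilde g_k^2=(r_k^2+s_k)(\xi_k^2+g_k^2)\ge\tfrac34\xi_k^2 .
\]
Hence there is $R$, independent of $\eps$, such that $\frac12\sum_{k\le d}\xi_k^2\le R$ whenever $\psi(\zeta,\tilde g)\ne0$. Put
\[
\chi(x)=\one\Big\{\log(nD(x))+\frac12\sum_{k\le d}r_k\xi_k^2\ge R\Big\},\qquad Z(x,y)=\chi(x)\,\psi(\zeta,\tilde g).
\]
By~\eqref{eq:D}, $\chi$ depends only on $(\xi_k)_{k>d}$. If $Z(x,y)\ne0$ then $x\in A_n$. By Lemma~\ref{lem:clt}, $\chi-\one_{A_n}\to0$ in $\gamma$-probability.

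We claim that
\begin{equation}\label{eq:cond}
\E[Z(\bx,\by)\mid\by]=0,\qquad\E\big|\,\E[Z(\bx,\by)\mid\bx]+\eps\,\chi(\bx)\nabla^*V(\bx)\big|\le C\eps^2 .
\end{equation}
The variables $\tilde g_k$ and $\zeta_k$ are uncorrelated. So $(\tilde g_k)_{k\le d}$ is a centered Gaussian vector independent of $(\by,\chi(\bx))$, and the first identity follows because $\psi$ is odd. For the second, note that for $k\le d$
\[
\zeta_k-\xi_k=\sqrt{s_k}g_k-s_k\xi_k,\qquad\tilde g_k-g_k=-\sqrt{s_k}\xi_k-s_kg_k,\qquad\sqrt{s_k}=\frac\eps{\sqrt{2a_k}}+O(\eps^3).
\]
Since $\E_g\psi(\xi,g)=0$, Taylor's theorem gives
\[
\E_g\psi(\zeta,\tilde g)=\eps\sum_{k\le d}\frac{\E_g[g_k\partial_{\xi_k}\psi(\xi,g)-\xi_k\partial_{g_k}\psi(\xi,g)]}{\sqrt{2a_k}}+O\Big(\eps^2\Big(1+\sum_{k\le d}\xi_k^2\Big)\Big).
\]
As $\E_g\partial_{g_k}\psi=\E_g[g_k\psi]$, the first term on the right equals $-\eps\nabla^*V$. This proves~\eqref{eq:cond}.

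The flow is
\[
J(x,y)=\frac{K(x,y)Z(x,y)}{\rho(x)\rho(y)} .
\]
It satisfies $|J|\le CK$ and $|J|\le CnQ$. Almost everywhere,
\[
\int J(x,y)\dd\mu(x)=0,\qquad\int J(x,y)\dd\mu(y)=\frac{\E[Z(\bx,\by)\mid\bx=x]}{\rho(x)} .
\]

\smallskip\noindent\emph{Step 2: the divergence of the flow.}
Let
\[
H_n=\frac1{n\eps}\sum_i\Big|\frac1n\sum_{j\ne i}(J_{ji}-J_{ij})-\eps\,\frac{\chi\nabla^*V}\rho(x_i)\Big| .
\]
Lemma~\ref{lem:sample} and~\eqref{eq:cond} give $\E H_n\to0$. The function $\nabla^*V$ is bounded and $|J|\le CnQ$, so replacing $x_l$ changes $H_n$ by at most $C(\iota_l+\iota_l')/\eps$. Since $1/\eps=n^{o(1)}$, the statistic is stable, and $H_n\to0$ almost surely. Consequently
\begin{equation}\label{eq:lin}
\frac1{n^2\eps}\sum_{i\ne j}J_{ij}\big(u_n(x_j)-u_n(x_i)\big)=\int u_n\frac{\chi\nabla^*V}\rho\dd\mu_n+o(1)\to\Phi(z)\int u\,\nabla^*V\dd\gamma .
\end{equation}
To justify the last limit, first replace both $u_n$ and $u$ by $f\in\cC_0$. The limit then holds almost surely by Hoeffding's inequality and Lemma~\ref{lem:clt}. By~\eqref{eq:TL} the replacement costs at most $C\|u-f\|_{L^p(\mu)}+o(1)$, which can be made arbitrarily small.

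\smallskip\noindent\emph{Step 3: the cost of the flow.}
We have $J_{ij}/n=P_{ij}\tau_iZ_{ij}/\rho(x_j)$. By H\"older's inequality, the left side of~\eqref{eq:lin} is at most
\[
\cE_n(u_n)^{1/p}\Big(\frac1n\sum_{i\ne j}P_{ij}\Big|\frac{\tau_iZ_{ij}}{\rho(x_j)}\Big|^{p'}\Big)^{1/p'} .
\]
Let $F_n(x,y)=|\psi(\zeta,\tilde g)/\rho(y)|^{p'}$. By Minkowski's inequality and Lemma~\ref{lem:degree}, the second factor is at most $\cM_n(F_n)^{1/p'}+o(1)$. The functions $F_n$ are uniformly bounded, and $F_n(\bx,\by)\to|\psi(\xi,g)/\rho(\bx)|^{p'}$ in probability. Proposition~\ref{prop:lln} and~\eqref{eq:lin} now give, after division by $\Phi(z)$,
\begin{equation}\label{eq:dual}
\int u\,\nabla^*V_\psi\dd\gamma\le\Big(\frac{E_*}{\Phi(z)}\Big)^{1/p}\Big(\E\Big[\rho(\bx)\Big|\frac{\psi(\xi,g)}{\rho(\bx)}\Big|^{p'}\Big]\Big)^{1/p'} .
\end{equation}

\smallskip\noindent\emph{Step 4: optimization.}
Almost surely, \eqref{eq:dual} holds for all $d$ and for a countable family of $\psi$ that is dense, in the $C^1$ norm, among those allowed in Step 1. It then holds for all of them. By even cutoffs it extends to smooth $\psi$, odd in $g$, that grow polynomially together with their first derivatives.

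Given a field $V$ with entries in $\cC$, the choice $\psi=\sqrt2\langle V,g\rangle$ has $V_\psi=V$. It yields $\int u\nabla^*V\dd\gamma\le C\|V\|_{L^{p'}(\gamma;\ell^2)}$ with $C$ independent of $d$. By duality, $u\in W^{1,p}$. For $\psi$ as in Step 1, the left side of~\eqref{eq:dual} is therefore $\E[G_u\psi(\xi,g)]$. As $d$ varies, these $\psi$ are dense among the $L^{p'}$ functions of $(\xi,g)$ that are odd in $g$. Letting $\psi\to\rho(\bx)|G_u|^{p-1}\operatorname{sgn}G_u$, we obtain $\cE(u)\le(E_*/\Phi(z))^{1/p}\cE(u)^{1/p'}$. This is the claim.
\end{proof}

\subsection{Compactness}

We now assume $z=+\infty$, and begin with an estimate in the continuum. It adapts the Gaussian rotation argument of Maurey and Pisier~\cite{Pisier}, in the discrete form used by Kindler and O'Donnell~\cite{KO}. The additional difficulty is that a chain of order $1/\eps$ steps has to stay in $A_n$, although $\gamma(A_n)$ may approach one arbitrarily slowly.

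\begin{lemma}\label{lem:chain}
For every $\delta\in(0,1)$ there is a compact Markov operator $T_\delta$ on $L^2(\gamma)$, independent of $n$, with the following property. If $\eps\le\delta/2$ and $z_n>0$, then for all measurable $f,w:X\to[0,1]$,
\[
\|f-T_\delta f\|_{L^1(\gamma)}\le\frac{4\delta}\eps\,\E\big[\one_{A_n}(\bx)|f(\bx)-w(\by)|\big]+\frac6{z_n}.
\]
\end{lemma}

\begin{proof}
Choose $d$ with $a_{d+1}\le\delta^2/4$. Let $\vartheta_k=\delta/\sqrt{1+2a_1}$ for $k\le d$ and $\vartheta_k=\pi/2$ for $k>d$. Let $m=\lceil\delta/\eps\rceil\le2\delta/\eps$. Since $\tan t\le4t/\pi$ on $[0,\pi/4]$, for all $k$
\[
\tan\frac{\vartheta_k}{2m}\le\frac{2\vartheta_k\eps}{\pi\delta}\le\sqrt{s_k}.
\]
Take independent standard Gaussian sequences $\xi,\xi',\xi''$ and put $\xi_k(t)=\cos(t\vartheta_k)\xi_k+\sin(t\vartheta_k)\xi_k'$. For $0\le l\le m$ let $\bx^l$ have coordinates $\xi_k(l/m)$. For $1\le l\le m$ let $\by^l$ have coordinates
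\[
\frac{r_k}{\cos(\vartheta_k/2m)}\,\xi_k\Big(\frac{l-1/2}m\Big)+\Big(s_k-r_k^2\tan^2\frac{\vartheta_k}{2m}\Big)^{1/2}\xi_k'' .
\]
This coordinate has variance $r_k^2+s_k$, and covariance $r_k$ with each of $\xi_k((l-1)/m)$ and $\xi_k(l/m)$. So $(\bx^{l-1},\by^l)$ and $(\bx^l,\by^l)$ both have the law of $(\bx,\by)$.

Define $T_\delta f(\bx^0)=\E[f(\bx^m)\mid\bx^0]$. This operator takes the conditional expectation given the first $d$ coordinates, and then multiplies the Hermite polynomials of degree $j$ by $(\cos\vartheta_1)^j$. It is therefore compact.

To see that the chain stays in $A_n$, expand
\[
\xi_k(t)^2-1=\cos^2(t\vartheta_k)(\xi_k^2-1)+\sin^2(t\vartheta_k)(\xi_k'^2-1)+\sin(2t\vartheta_k)\,\xi_k\xi_k' .
\]
The angle $\vartheta_k$ takes only two values. Hence every $Y(\bx^l)$ is a linear combination, with coefficients in $[-1,1]$, of the same six random variables, each with second moment at most one. Thus $\E\max_l|Y(\bx^l)|\le6$, and all the $\bx^l$ lie in $A_n$ with probability at least $1-6/z_n$. On that event we bound $|f(\bx^0)-f(\bx^m)|$ by
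\[
\sum_{l=1}^m\Big(\one_{A_n}(\bx^{l-1})|f(\bx^{l-1})-w(\by^l)|+\one_{A_n}(\bx^l)|f(\bx^l)-w(\by^l)|\Big),
\]
and otherwise by $1$. Since $\|f-T_\delta f\|_{L^1(\gamma)}\le\E|f(\bx^0)-f(\bx^m)|$, the lemma follows.
\end{proof}

Next we transfer this estimate to subsets of the sample. Let
\[
\hat K(x,y)=\one_{A_n}(x)K(x,y),\qquad\hat Kw(x)=\int\hat K(x,y)w(y)\dd\gamma(y),\qquad\Per_n(v)=\frac1{n^2\eps}\sum_{i\ne j}\hat K_{ij}|v_i-v_j| .
\]

\begin{lemma}\label{lem:net}
For every $\delta\in(0,1)$ there is a finite set $\mathcal F_\delta\subset\cC$ of $[0,1]$-valued functions such that almost surely, for all large $n$ and all $v\in\{0,1\}^n$,
\[
\min_{h\in\mathcal F_\delta}\frac1n\sum_i|v_i-h(x_i)|\le C\delta\,(1+\Per_n(v)).
\]
The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
By compactness of $T_\delta$, we can choose for $\mathcal F_\delta$ a finite $\delta$-net in $L^1(\gamma)$ of $\{T_\delta f:0\le f\le1\}$. Let $I'$ be the set of indices $i\le n$ in one residue class modulo $3$, and let $I$ be the set of the other indices. Below, $\avg_i$ and $\avg_j$ are averages over $i\in I$ and $j\in I'$, and $w$ ranges over measurable functions $X\to[0,1]$.

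\smallskip\noindent\emph{Step 1: three error terms.}
For $\mathbf c\in[-1,1]^I$ let $U_{\mathbf c}(y)=\avg_i\mathbf c_i\hat K(x_i,y)/\rho(y)$. Define
\begin{align*}
R_1&=\avg_i\Big|\one_{A_n}(x_i)-\avg_j\frac{\hat K_{ij}}{\rho(x_j)}\Big|,\\
R_2&=\sup_{\mathbf c}\Big|\avg_jU_{\mathbf c}(x_j)_+-\int(U_{\mathbf c})_+\dd\mu\Big|,\\
R_3&=\max_\varphi\sup_w\Big|\avg_i\varphi(x_i,\hat Kw(x_i))-\int\varphi(x,\hat Kw(x))\dd\mu(x)\Big|,
\end{align*}
where $\varphi(x,t)$ is either $\min\{t,1-t\}$ or $|t-h(x)|$ with $h\in\mathcal F_\delta$. The suprema can be restricted to countable sets, because $\hat K\le n$. We claim that
\begin{equation}\label{eq:R}
R_1+R_2+R_3=o(\eps)\quad\text{almost surely.}
\end{equation}

We use symmetrization and contraction~\cite[Lemma~6.3, Theorem~4.12]{LT} in the following form. If $\varphi(x,\cdot)$ is $1$-Lipschitz and $\varphi(x,0)=0$, then for any countable class of integrable functions $U$,
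\[
\E\sup_U\Big|\frac1l\sum_{j\le l}\varphi(x_j,U(x_j))-\int\varphi(x,U(x))\dd\mu\Big|\le4\,\E\sup_U\Big|\frac1l\sum_{j\le l}\varsigma_jU(x_j)\Big| .
\]
For $R_2$ we apply this conditionally on $(x_i)_{i\in I}$. For $R_3$ we first subtract $\varphi(x,0)$. We obtain
\[
\E R_2\le4\,\E\avg_i\Big|\avg_j\frac{\varsigma_j\hat K_{ij}}{\rho(x_j)}\Big|,\qquad\E R_3\le C_\delta\Big(\int\E\Big|\avg_i\varsigma_i\hat K(x_i,y)\Big|\dd\gamma(y)+\frac1{\sqrt n}\Big).
\]
By Lemma~\ref{lem:sample} these bounds are $o(\eps)$, and so is $\E R_1$. Since $\hat K\le2nQ$ and $\int\hat K(x,y)\dd\gamma(y)\le1$, replacing $x_l$ changes each of the three terms by at most $C(\iota_l+\iota_l')$. So $(R_1+R_2+R_3)/\eps$ is stable, which proves~\eqref{eq:R}.

\smallskip\noindent\emph{Step 2: a continuum function associated with $v$.}
Fix $v\in\{0,1\}^n$, write $M=1+\Per_n(v)$, and put $\bar v_i=\avg_j\hat K_{ij}v_j/\rho(x_j)$ for $i\in I$. Then
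\[
\avg_i|\one_{A_n}(x_i)v_i-\bar v_i|\le C\eps\Per_n(v)+R_1 .
\]
The vectors $(\hat Kw(x_i))_{i\in I}$ form a convex subset of $\R^I$. The dual formula for the distance to a convex set gives
\[
\inf_w\avg_i|\bar v_i-\hat Kw(x_i)|=\sup_{\mathbf c}\Big(\avg_jv_jU_{\mathbf c}(x_j)-\sup_w\int U_{\mathbf c}\,w\dd\mu\Big)\le R_2 .
\]
So for large $n$, uniformly in $v$, there is $w$ with
\begin{equation}\label{eq:w}
\avg_i|\one_{A_n}(x_i)v_i-\hat Kw(x_i)|\le C\eps M .
\end{equation}

\smallskip\noindent\emph{Step 3: approximation on $I$.}
The numbers $\one_{A_n}(x_i)v_i$ are $0$ or $1$. By~\eqref{eq:w} and the bound on $R_3$, it follows that $\int\min\{\hat Kw,1-\hat Kw\}\dd\gamma\le C\eps M$. Let $f=\one_{\{\hat Kw>1/2\}}$. Since $0\le w\le1$,
\[
\E\big[\one_{A_n}(\bx)|f(\bx)-w(\by)|\big]=\|f-\hat Kw\|_{L^1(\gamma)}=\int\min\{\hat Kw,1-\hat Kw\}\dd\gamma\le C\eps M .
\]
For large $n$, Lemma~\ref{lem:chain} now provides $h\in\mathcal F_\delta$ with $\|\hat Kw-h\|_{L^1(\gamma)}\le C\delta M$. Hoeffding's inequality and Lemma~\ref{lem:clt} give $\mu_n(A_n)\to1$ almost surely. Using this, the bound on $R_3$ again and~\eqref{eq:w}, we obtain $\avg_i|v_i-h(x_i)|\le C\delta M$.

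\smallskip\noindent\emph{Step 4: all indices.}
Repeat the argument with a second residue class in the role of $I'$. This gives $h'\in\mathcal F_\delta$. Both $h$ and $h'$ are within $C\delta M$ of $v$, on average, over the third class. Since $\mathcal F_\delta$ is finite, the strong law of large numbers along that class gives $\|h-h'\|_{L^1(\mu)}\le C\delta M$, and then $\|h-h'\|_{L^1(\mu_n)}\le C\delta M$, for large $n$. Hence $h$ is within $C\delta M$ of $v$ on all three classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}(c)]
We may assume $0\le u_n\le1$. Since $\hat K_{ij}/n=\rho(x_i)\tau_iP_{ij}$, H\"older's inequality and Lemma~\ref{lem:degree} give
\[
\int_0^1\Per_n(\one_{\{u_n>t\}})\dd t=\frac1{n^2\eps}\sum_{i\ne j}\hat K_{ij}|u_n(x_i)-u_n(x_j)|\le C\Big(\frac1n\sum_i\tau_i^{p'}\Big)^{1/p'}\cE_n(u_n)^{1/p}\le C .
\]
Apply Lemma~\ref{lem:net} to each level set and integrate in $t$. For large $n$, the function $u_n$ is then within $C\delta$, in $L^1(\mu_n)$, of the convex hull of $\mathcal F_\delta$. That hull is compact in the uniform norm. Along a diagonal subsequence we therefore find, for each $\delta\in\{\frac12,\frac13,\dots\}$, a $[0,1]$-valued $h_\delta\in\cC$ with $\limsup_n\|u_n-h_\delta\|_{L^1(\mu_n)}\le C\delta$.

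It follows that $\|h_\delta-h_{\delta'}\|_{L^1(\mu)}\le C(\delta+\delta')$, so $h_\delta$ converges in $L^p(\mu)$ to some $u$. The $TL^p$ distance from $u_n$ to $u$ is at most $C\delta^{1/p}+\|h_\delta-u\|_{L^p(\mu)}+o(1)$. Let $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:noncompact}
Suppose that $z<+\infty$ and $\sigma(\eps)/\log(1/\eps)\to\infty$, as is the case when $a_k\sim Ak^{-b}$. Then (c) fails almost surely. Let $u_n$ be the indicator of the set $\mathcal I_n$ of even $i\le n$ with $nD(x_i)\le\eps^p$. Since $P_{ij}\le W_{ij}$,
\[
\E\,\cE_n(u_n)\le\frac2{n\eps^p}\,\E\sum_{i\in\mathcal I_n}\sum_{j\ne i}W_{ij}\le C .
\]
By Fatou's lemma the energies are almost surely bounded along a subsequence. Lemma~\ref{lem:clt} and Hoeffding's inequality give $|\mathcal I_n|/n\to(1-\Phi(z))/2>0$, so $0$ is not a limit point. On the other hand, $u_n$ vanishes at the odd indices. By~\eqref{eq:TL}, any limit point $u$ satisfies $\frac12\|f\|_{L^p(\mu)}^p\le\|u-f\|_{L^p(\mu)}^p$ for all $f\in\cC_0$, which forces $u=0$.
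\end{remark}

\subsection{Convergence of Minimizers}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
The graph is complete. So in both problems, for large $n$, the discrete minimizer exists and is unique by strict convexity of $|\cdot|^p$. By truncation it is bounded by the supremum of the labels in modulus.

(a) Comparison with $u=0$ bounds the energies, so the minimizers are relatively compact by Theorem~\ref{thm:gamma}(c). The fidelity term converges almost surely for each $f\in\cC_0$, by the strong law of large numbers. By~\eqref{eq:TL} it then converges along every $TL^p$-convergent sequence. Parts (a) and (b) of Theorem~\ref{thm:gamma} show that every limit point minimizes the continuum functional. By strict convexity, two continuum minimizers have the same gradient and agree almost everywhere on $O$, so they coincide.

(b) Fix $d>p$ and $\varphi\in C_c^\infty(\R^d)$ equal to $1$ on the unit ball. For $q\in\mathbb Q^d$ and rational $\eta>0$, consider the function $\varphi\big(((\xi_1,\dots,\xi_d)-q)/\eta\big)$. Its continuum energy is at most $C\eta^{d-p}$. Almost surely, the conclusion of Theorem~\ref{thm:point} holds for all these functions simultaneously, and $x_1,\dots,x_L$ have distinct first coordinates. For small $\eta$ we can thus choose such functions $\varphi_1,\dots,\varphi_L$ with disjoint supports and $\varphi_i(x_i)=1$. Then $\sum_iy_i\varphi_i$ satisfies the constraints. Since $\cE_n^{1/p}$ is a seminorm, $\limsup_n\cE_n(u_n)\le C\eta^{d-p}$. Letting $\eta\to0$ gives $\cE_n(u_n)\to0$. By Theorem~\ref{thm:gamma} the minimizers are relatively compact, and every limit point $u$ has $\cE(u)=0$.
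\end{proof}

\section{Conclusions}\label{sec:concl}

The joint limit of the normalized energy is governed by the single number $z_n$. A fraction $\Phi(z_n)$ of the sample has enough neighbors to outweigh its self-loop and contributes its full share of the continuum energy, while the rest contributes nothing. Under Assumption~\ref{a:eps} the same factor appears in the $\Gamma$-limit. The $\Gamma$-limit is also more robust than the pointwise limit. For the Brownian bridge with $z=+\infty$ it equals $\cE$, although the pointwise limit of a quadratic function is strictly larger.

Theorem~\ref{thm:point} covers every covariance and every bandwidth sequence. Theorem~\ref{thm:gamma} leaves out one case: $\lambda_k^{1/k}\not\to1$, with $\log n\sim\Psi(\eps_n)$ along a subsequence and $z>-\infty$. There our bound on the sampling error in Lemma~\ref{lem:sample} need not be $o(\eps_n)$. We have also not treated $p=1$, non-Gaussian kernels, or graphs without self-loops. In view of Corollary~\ref{cor:min}(b), it would be of interest to find how fast the number of hard label constraints must grow for them to persist in the limit.

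\end{document}
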